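# Graphon Mean-Field Logit Dynamic with Heterogeneous Discounting: Uniqueness versus Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time-dependent graphon mean-field logit dynamic in which the discount rate depends continuously on the agent type. The interaction is linear congestion on a continuous, strictly positive, and positive semidefinite graphon. It is monotone in the sense of Lasry and Lions, so the equilibrium is unique under a common discount rate. For heterogeneous rates we prove a dichotomy, decided by a positivity condition of Pick type that involves only the graphon and the discount profile. If the condition holds, every such game with a finite horizon has exactly one equilibrium. If it fails, these games are universal on long or infinite horizons: every continuous self-map of a cube can be uniformly approximated by a map whose fixed points correspond bijectively to the equilibria of one of them. For constant and Gaussian graphons, the condition holds only if all agents discount at the same rate. For exponential graphons, it holds for all slowly varying profiles. The same dichotomy holds for controlled Ornstein–Uhlenbeck diffusions. The universal examples use several resources, type-dependent payoffs, and strong coupling.

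## 1. Introduction

### 1.1 Background

In a logit dynamic, agents revise their actions at random times by a noisy best response [1]. If they also anticipate the future distribution of actions, the model becomes a mean-field game [2]. It is then a noisy counterpart of the perfect foresight dynamics of Matsui and Matsuyama [3] and Hofbauer and Sorger [4]. A graphon allows the interaction to depend on the types of the agents [5].

Yoshioka [6] combined logit choice, discounting, and a graphon in the graphon mean-field logit dynamic (G-MFLD). A distinctive feature of that model is that each type has its own discount rate. Its application to a river fishery includes a Gaussian graphon and a discount rate that varies linearly along the river. Uniqueness is proved there for large discount rates and left open for patient agents (Remark 5 of [6]). It is also suggested, from a property of the numerical scheme, that heterogeneity changes the nature of the game (Remark 4 of [6]).

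The model in [6] is stationary: agents respond to a time average of the population. When they respond to its actual evolution, one obtains a forward–backward system, whose well-posedness is named as an obstacle in [7]. Two main routes to uniqueness are available for such systems. Contraction arguments need weak coupling or strong discounting [6-8]. Monotonicity arguments allow arbitrarily strong coupling [2,9] and extend to several populations [10]. Accordingly, the standard examples with multiple equilibria violate monotonicity [11,12].

The monotonicity argument adds up the optimality inequalities of all agents with a single discount factor. It therefore does not apply when agents differ in patience. To our knowledge, it has not been determined what monotonicity implies in that case.

### 1.2 Aim and contribution

The aim of this study is to settle this question for linear congestion on a continuous, strictly positive, and positive semidefinite graphon. Our contributions are as follows.

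We find a condition on the graphon and the discount profile that is necessary and sufficient for uniqueness in all such games on all finite horizons. It requires neither myopic agents nor weak coupling.

When the condition fails, we show that these monotone games approximate arbitrary finite-dimensional fixed-point problems, with no spurious equilibria. This is an analogue of the Sonnenschein–Mantel–Debreu theorem [13], although the model has no budgets and hence no wealth effects.

We then evaluate the condition. A constant or Gaussian graphon tolerates no heterogeneity at all: two discount rates, however close, give universality. An exponential graphon tolerates every slowly varying profile. For the discount profiles used in [6], the Gaussian and exponential graphons thus lie on opposite sides of the dichotomy.

Several ingredients are classical. The uniqueness proof is a weighted, frequency-domain form of the Lasry–Lions argument. The separation argument for matrices comes from the theory of diagonal stability [14,15], and the necessity of scalings is a familiar theme in robust control [16]. The treatment of the Gaussian graphon adapts the fact that the Fock space has only constant multipliers [17].

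**Section 2** formulates the model. **Section 3** states the results. **Section 4** applies them to the fishery setting, and **Section 5** concludes. Proofs are collected in the **Appendix**.

## 2. Time-dependent graphon mean-field logit dynamic

### 2.1 Formulation

The action space is $\Omega=[0,1]$. The type space $I\subset\mathbb R$ is a finite union of compact intervals of positive length, so that models with finitely many populations are included. The horizon is $T\in(0,\infty]$. We write $(W\alpha)(y)=\int_IW(y,w)\alpha(w)\,\mathrm dw$ and denote by $\|W\|$ the norm of this operator on $L^2(I)$.

***Assumption 1*** *The graphon $W:I^2\to(0,\infty)$ is continuous, symmetric, and positive semidefinite. The discount rate $\delta_y>0$ and the entropic parameter $\eta_y>0$ are continuous in $y$.*

Let $\mu_t(y,\mathrm dx)$ be the distribution of the actions of type $y$ at time $t$.

***Assumption 2*** *For some $d\in\mathbb N$, the utility is*

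$$U_t(x,y,\mu_t)=b_t(x,y)-\langle\phi(x,y),(W\alpha_t)(y)\rangle,\qquad \alpha_t(y)=\int_\Omega\phi(x,y)\,\mu_t(y,\mathrm dx).\tag{1}$$

*The load $\phi:\Omega\times I\to\mathbb R^d$, the private payoff $b$, and the terminal payoff $g(x,y)$ are bounded Borel functions. The initial condition $\mu_0$ is a probability kernel.*

The vector $\alpha_t(y)$ is the pressure that type $y$ exerts on $d$ resources. We regard $(W,\delta,\eta)$ as fixed and call $(d,\phi,b,g,\mu_0)$ the *data*. Both assumptions are in force throughout.

As in [6], an agent revises its action $x_t$ at rate one, drawing the new action from a density $\pi_t$ of its choice. It maximizes

$$\mathbb E\left[\int_0^Te^{-\delta_yt}\Big\{\delta_yU_t(x_t,y,\mu_t)-\frac1{\eta_y}\int_\Omega\pi_t\ln\pi_t\,\mathrm dx\Big\}\mathrm dt+e^{-\delta_yT}g(x_T,y)\right].\tag{2}$$

Terminal terms and conditions are omitted if $T=\infty$.

### 2.2 HJB system

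The Hamilton–Jacobi–Bellman (HJB) and Fokker–Planck equations associated with (2) are

$$-\partial_t\Phi_t+\delta_y\Phi_t=\delta_yU_t(x,y,\mu_t)+\frac1{\eta_y}\ln\int_\Omega e^{\eta_y\{\Phi_t(x',y)-\Phi_t(x,y)\}}\mathrm dx',\qquad\Phi_T=g,\tag{3}$$

$$\partial_t\mu_t(y,\mathrm dx)=\pi_t(x,y)\,\mathrm dx-\mu_t(y,\mathrm dx),\qquad\pi_t(x,y)=\frac{e^{\eta_y\Phi_t(x,y)}}{\int_\Omega e^{\eta_y\Phi_t(x',y)}\mathrm dx'}.\tag{4}$$

An *equilibrium* is a Borel pair $(\Phi,\mu)$, with $\Phi$ bounded, that satisfies the time-integrated forms of (3)-(4) for all actions and types. We set

$$\zeta_y=2+\delta_y,\qquad\beta_y=\eta_y\delta_y/\zeta_y,\tag{5}$$

and use overbars and underbars for maxima and minima over $I$. Let $B$ be the bounded solution of

$$-\partial_tB_t+(1+\delta_y)B_t=\eta_y\delta_yb_t,\qquad B_T=\eta_yg.\tag{6}$$

For $r\in\mathbb R^d$, put $\psi_{y,t}(r)=\ln\int_\Omega e^{B_t(x,y)+\langle\phi(x,y),r\rangle}\mathrm dx$.

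***Proposition 1***

*The formula $v_t(y)=\int_\Omega\phi(x,y)\pi_t(x,y)\,\mathrm dx$ is a bijection from the equilibria to the bounded Borel solutions of*

$$\alpha_t=e^{-t}\alpha_0+\int_0^te^{-(t-s)}v_s\,\mathrm ds,\qquad z_t(y)=\zeta_y\int_t^Te^{-(1+\delta_y)(s-t)}(W\alpha_s)(y)\,\mathrm ds,\tag{7}$$

$$v_t(y)=\nabla\psi_{y,t}(-\beta_yz_t(y)).\tag{8}$$

*In equilibrium, $\pi_t$ is proportional to $e^{B_t-\beta_y\langle\phi,z_t\rangle}$. At least one equilibrium exists.*

### 2.3 Key properties

The utility (1) is the derivative of a concave quadratic potential. In particular, it is Lasry–Lions monotone:

$$\int_I\int_\Omega\{U_t(x,y,\mu)-U_t(x,y,\mu')\}(\mu-\mu')(y,\mathrm dx)\,\mathrm dy=-\int_I\langle\alpha-\alpha',W(\alpha-\alpha')\rangle\,\mathrm dy\le0.\tag{9}$$

The factor $\delta_y$ in front of $U$ in (2) is only a normalization, since each objective can be divided by it.

The Hessian of $\psi_{y,t}$ is a covariance matrix of $\phi$, so its eigenvalues lie in $[0,\|\phi\|_\infty^2]$. By the cocoercivity of gradients of smooth convex functions, any two pairs $(v,z)$ and $(v',z')$ related by (8) satisfy, at every $(y,t)$,

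$$|v-v'|^2\le-\bar\beta\|\phi\|_\infty^2\langle v-v',z-z'\rangle.\tag{10}$$

***Remark 1*** With the utility (1) and a time-independent $b$, the stationary model of [6] has at most one solution for every discount profile. Its HJB equation shows that $\Phi-\frac{\delta_y}{1+\delta_y}U$ does not depend on $x$ (see also [7]). As in (10), the pressures of two solutions then satisfy $|\alpha-\alpha'|^2\le-C\langle\alpha-\alpha',W(\alpha-\alpha')\rangle$ for a constant $C>0$. Integration over $I$ shows that the utilities, and hence the solutions, coincide. The multiplicity found below is therefore invisible in the stationary model.

## 3. Mathematical analysis

### 3.1 A positivity condition

We call $F:I\to\mathbb C$ *$W$-positive* if the kernel $(F(y)+\overline{F(w)})W(y,w)$ is positive semidefinite. Kernels of this form are familiar from Pick interpolation [18].

The $W$-positive functions form a convex cone that is closed under pointwise limits and contains every constant with nonnegative real part. If $F$ is $W$-positive and has no zero, then $1/F$ is $W$-positive, because its kernel is that of $F$ divided by $F(y)\overline{F(w)}$.

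***Condition (P)*** *There exist $a\in[0,\underline\zeta)$ and a continuous $h:I\to(0,\infty)$ such that*

$$y\mapsto h_y\lambda(\zeta_y-\lambda)\quad\text{is $W$-positive for every $\lambda\in\mathbb C$ with }\operatorname{Re}\lambda=a.\tag{11}$$

This condition depends only on $W$ and $\delta$.

### 3.2 The dichotomy

Let $\Omega_1,\dots,\Omega_4$ be the four quarters of $\Omega$. For a rectangle $Q\subset I\times[0,T)$, we define the statistic

$$\xi_Q=\frac1{|Q|}\iint_Q\Big(\int_{\Omega_1}\pi_t(x,y)\,\mathrm dx-\int_{\Omega_2}\pi_t(x,y)\,\mathrm dx\Big)\mathrm dy\,\mathrm dt\in[-1,1].\tag{12}$$

The following is the main result.

***Proposition 2***

***(a) Uniqueness.*** *If (P) holds, then the equilibrium is unique for all data and every $T<\infty$. If (P) holds with some $a>1$, this is also true for $T=\infty$.*

***(b) Universality.*** *Suppose that (P) fails. Let $f:[-1,1]^n\to[-1,1]^n$ be continuous and let $\varepsilon>0$. Then there exist $T_0<\infty$ and rectangles $Q_1,\dots,Q_n$ with the following property. For every $T\in[T_0,\infty]$, there are data and a continuous self-map $\tilde f$ of $[-1,1]^n$ such that $\|\tilde f-f\|_\infty\le\varepsilon$ and $(\xi_{Q_1},\dots,\xi_{Q_n})$ is a bijection from the set of all equilibria onto the set of fixed points of $\tilde f$. The initial condition is uniform, and $b$ is independent of time if $T<\infty$.*

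*In particular, (P) is necessary and sufficient for uniqueness for all data on all finite horizons.*

***Remark 2*** In case (b), there can be arbitrarily many equilibria, and their statistics can approximate any nonempty compact subset of the cube in the Hausdorff distance. To see this, approximate the set by distinct interior points $s_0,\dots,s_N$, and surround them by disjoint balls of small radius $r$. Take $f=s_j$ within distance $r/2$ of $s_j$ and $f=s_0$ outside the balls, and take $\varepsilon<r/2$. Then $\tilde f$ has a fixed point in each ball, by Brouwer's theorem, and none outside them.

***Remark 3*** The mechanism is visible for $W\equiv1$. Suppose that two groups revise at the same time and react very sharply, and that their loads are unit vectors with inner product $c\in(0,1)$. They anticipate a third group that revises one time unit later. Eliminating the first two groups, as in (21) below, leaves the third with the congestion matrix

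$$\frac1{1-c^2}\begin{pmatrix}1&-c\\-c&1\end{pmatrix}\begin{pmatrix}1-e^{-\zeta_1}&0\\0&1-e^{-\zeta_2}\end{pmatrix}.$$

If $\delta_1=\delta_2$, this matrix is symmetric and positive definite. Otherwise it is not symmetric, and its symmetric part is indefinite for $c$ close to $1$. Unequal patience can thus turn congestion into an incentive to coordinate.

### 3.3 Dependence on the graphon

We call $W$ *entire* if $W(y,w)=\sum_jE_j(y)E_j(w)$, where the $E_j$ are entire functions, real on $\mathbb R$, and $\sum_j|E_j|^2$ is locally bounded on $\mathbb C$. Constant graphons are entire. So is the Gaussian $e^{-(y-w)^2/(2\theta^2)}$, with $E_j(y)=e^{-y^2/(2\theta^2)}(y/\theta)^j/\sqrt{j!}$.

***Proposition 3***

*(a) If $\zeta-a$ is $W$-positive for some $a\in[0,\underline\zeta)$, then (P) holds with this $a$. In particular, (P) holds if the kernel*

$$(4+\delta_y+\delta_w)W(y,w)\tag{13}$$

*is positive semidefinite, and it holds with some $a>1$ if $\delta$ is constant.*

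*(b) If $W$ is entire, then (P) holds if and only if $\delta$ is constant.*

*(c) Let $I=[0,1]$, $W(y,w)=e^{-|y-w|/\theta}$, and $\delta\in C^1(I)$. If $\theta|\delta_y'|\le2(2+\delta_y)$ on $I$, then (P) holds. If $\theta|\delta'_y|<2(1+\delta_y)$ on $I$, then it holds with some $a>1$.*

For entire graphons, the dichotomy is therefore complete on the infinite horizon as well.

### 3.4 Weak heterogeneity

Universality can occur for arbitrarily close discount rates. However, multiplicity requires a coupling strength at least of the order of the inverse square of their spread.

***Proposition 4***

*For every $T\in(0,\infty]$, the equilibrium is unique if*

$$\bar\beta\,\|\phi\|_\infty^2\,\|W\|\,(\bar\delta-\underline\delta)^2<(2+\underline\delta)^3.\tag{14}$$

### 3.5 Controlled diffusions

The dichotomy is not tied to jump dynamics. Let an agent of type $y$ control $\mathrm dY_t=(\nu_t-Y_t)\,\mathrm dt+\mathrm d\mathbb B_t$ in $\mathbb R^d$, where $\mathbb B$ is a Brownian motion, and minimize

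$$\mathbb E\int_0^Te^{-\delta_yt}\{L_{y,t}(\nu_t)+\langle Y_t,(W\alpha_t)(y)\rangle\}\,\mathrm dt.\tag{15}$$

In equilibrium, $\alpha_t(y)$ is the mean state of type $y$. The initial mean $\alpha_0$ is bounded and Borel. The costs $L_{y,t}:\mathbb R^d\to\mathbb R\cup\{\infty\}$ depend measurably on $(y,t)$ and are lower semicontinuous and uniformly strongly convex. They are uniformly bounded on their domains, which are nonempty and lie in a common ball. The coupling in (15) is both Lasry–Lions monotone and displacement monotone; see [9] for these notions.

***Proposition 5***

*If (P) holds, then the game (15) has exactly one equilibrium for all $d$, $L$, and initial laws, and every $T<\infty$. This includes $T=\infty$ if $a>1$. If (P) fails, then the bijection in **Proposition 2(b)** is realized by games (15) with time-dependent $L$. The $i$th statistic is then a fixed linear function of the mean control averaged over $Q_i$.*

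## 4. Application

In the fishery model of [6], $I=[0,1]$ is a river reach and $W$ is Gaussian. Cases R and M of that study use $\eta=200$ and a discount rate that varies linearly between $0.005$ and $0.1$. We keep these parameters and let anglers exploit several stocks according to (1).

With the Gaussian graphon, Condition (P) fails for every width $\theta$, by **Proposition 3(b)**. Knowing that anglers only compete for the stocks therefore gives no bound on the number of self-fulfilling forecasts of fishing pressure.

With the exponential graphon and any $\theta\le21$, we have $\theta|\delta'|\le1.995<2(1+\underline\delta)$. By **Propositions 2(a) and 3(c)**, the equilibrium is then unique for all data and all horizons. The choice between two kernels of similar shape thus decides whether uniqueness can be guaranteed.

Moderate coupling is safe with either kernel. Here $\bar\beta<9.53$, so **Proposition 4** gives uniqueness whenever $\|\phi\|_\infty^2\|W\|\le93$.

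These statements concern the time-dependent model with linear congestion. The utility of [6] has the form (1) if its gain function is affine and decreasing. We do not claim multiplicity for the computations in [6], which are stationary and use a single stock with a nonlinear gain.

## 5. Conclusion

For linear congestion games under **Assumption 1**, one condition on the graphon and the discount profile separates uniqueness on all finite horizons from universality. On constant and Gaussian graphons, monotonicity guarantees uniqueness only when all agents are equally patient.

Several questions remain. We have not decided uniqueness for $T=\infty$ when (P) holds only with $a\le1$. Our examples use discontinuous data and a number of resources that depends on the target map, and their equilibria are distinguished on small sets of types and times. The exact criterion for a single resource, and its counterpart for nonlinear congestion, are open.

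## Appendix

### A.1 Proofs

***Proof of Proposition 1***

Fix $\mu$. Let $V$ be the bounded solution of $-\partial_tV+(1+\delta_y)V=\delta_yU$ with $V_T=g$. By (1) and (5)-(7), we have $\eta_yV=B-\beta_y\langle\phi,z\rangle$.

The logarithmic term in (3) equals $-\Phi_t(x,y)$ plus a function of $(y,t)$. Hence every bounded solution of (3) has the form $\Phi=V+C_t(y)$. For such functions, (3) becomes

$$-\partial_tC+\delta_yC=\eta_y^{-1}\ln\int_\Omega e^{\eta_yV}\mathrm dx,\qquad C_T=0,$$

which has exactly one bounded solution. This gives the formula for $\pi$, and (4) then yields (7)-(8). Conversely, a solution $v$ of (7)-(8) determines $\alpha,U,\Phi,\pi,\mu$ in turn, and the pressure of this $\mu$ is $\alpha$.

The functions $z$ produced by (7) from inputs with $|v|\le\|\phi\|_\infty$ form a convex, uniformly bounded, and equicontinuous family. Its closure is compact for locally uniform convergence. Applying (8) and then (7) maps this closure into itself, continuously by dominated convergence. The Schauder–Tychonoff theorem gives a solution. □

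***Proof of Proposition 2***

Step 1 proves (a). Steps 2-6 prove (b).

***Step 1: Uniqueness***

Let $\alpha,v,z$ denote the differences of two solutions of (7)-(8). Then $\alpha_0=0$, and $z_T=0$ if $T<\infty$. Fix $a\in[0,\underline\zeta)$, with $a>1$ if $T=\infty$.

Extend $\alpha$ by zero outside $[0,T)$. Extend $z$ by zero for $t\ge T$ and by (7) for $t<0$. A tilde denotes multiplication by $e^{(1-a)t}$. For each $y$, we have $\tilde\alpha\in L^2(\mathbb R)$, $\tilde z\in H^1(\mathbb R)$, and

$$(\zeta_y-a-\partial_t)\tilde z=\zeta_yW\tilde\alpha\ \text{ on }\mathbb R,\qquad(a+\partial_t)\tilde\alpha=\tilde v\ \text{ on }(0,T).$$

Integration by parts gives $\int_0^T\langle\tilde v,\tilde z\rangle\,\mathrm dt=\int_{\mathbb R}\langle\tilde\alpha,(a-\partial_t)\tilde z\rangle\,\mathrm dt$. Let $\hat\alpha(y,k)$ be the unitary Fourier transform of $\tilde\alpha$ in time, and let $\lambda=a+ik$. For any continuous $\omega:I\to(0,\infty)$, Plancherel's theorem yields

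$$\int_I\int_0^T\omega_y\langle\tilde v,\tilde z\rangle\,\mathrm dt\,\mathrm dy=\int_{\mathbb R}\operatorname{Re}\iint_{I^2}\frac{\omega_y\zeta_y\bar\lambda}{\zeta_y-\lambda}W(y,w)\,\overline{\hat\alpha(y,k)}\cdot\hat\alpha(w,k)\,\mathrm dw\,\mathrm dy\,\mathrm dk.\tag{16}$$

Take $a,h$ from (P) and $\omega=1/(h\zeta)$. For $\lambda\ne0$, the fraction in (16) equals $|\lambda|^2/\{h_y\lambda(\zeta_y-\lambda)\}$, which is $W$-positive. Hence (16) is nonnegative. By (10), $v=0$ almost everywhere. Then $z=0$ everywhere, and so $v=0$ everywhere by (8).

***Step 2: Reduction to a finite set of types and times***

We call $p=(y,t)\in I\times\mathbb R$ a *site*. For sites $p=(y,t)$ and $q=(w,s)$, put

$$K(p,q)=W(y,w)\Gamma_y(t-s),\qquad\Gamma_y(r)=\begin{cases}e^{-r},&r\ge0,\\e^{(1+\delta_y)r},&r\le0.\end{cases}\tag{17}$$

If $\alpha_0=0$, then (7) reads $z(p)=\int_{I\times[0,T)}K_T(p,q)v(q)\,\mathrm dq$, where

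$$K_T(p,q)=K(p,q)\big(1-e^{-\zeta_y(T-\max\{t,s\})}\big).$$

A *weight* on a finite set $\Sigma$ of sites is a function $\omega:\Sigma\to(0,\infty)$ such that

$$\sum_{p,q\in\Sigma}\omega(p)K(p,q)c_pc_q\ge0\quad\text{for all }c\in\mathbb R^\Sigma.\tag{18}$$

We show that (P) holds if every finite set has a weight.

Applied to two sites, (18) gives

$$rK(p,q)+r^{-1}K(q,p)\le2\sqrt{K(p,p)K(q,q)},\qquad r=\sqrt{\omega(p)/\omega(q)}.\tag{19}$$

Since $K$ is positive and continuous, (19) bounds $r$ above and below, and it forces $r\to1$ as $q\to p$.

Fix $y_0\in I$. Let $\mathcal D$ be the set of functions on $I\times\mathbb R$ that equal $1$ at $(y_0,0)$ and restrict to a weight on every finite set. By (19) and Tychonoff's theorem, $\mathcal D$ is nonempty and compact for pointwise convergence. It is convex, and its elements are continuous.

The maps $\omega\mapsto\omega(\cdot,\cdot+s)/\omega(y_0,s)$, $s\in\mathbb R$, form a group of continuous self-maps of $\mathcal D$. By the Schauder–Tychonoff theorem, their fixed-point sets for $s=2^{-j}$ are nonempty. These sets are compact and nested, so they have a common element. Being continuous, this element is fixed for all $s$. It therefore has the form

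$$\omega(y,t)=\omega_ye^{2(1-a)t}\quad\text{for some }a\in\mathbb R.$$

For two sites of the same type at time distance $\tau$, (19) now reads $e^{-a\tau}+e^{-(\zeta_y-a)\tau}\le2$. Letting $\tau\to\infty$ gives $0\le a\le\underline\zeta$.

Put $\tilde\Gamma_y(r)=e^{(1-a)r}\Gamma_y(r)$ and $\mathcal L_y=(a+\partial_t)(\zeta_y-a-\partial_t)$. Then $\mathcal L_y\tilde\Gamma_y$ is $\zeta_y$ times the Dirac mass at $0$. Take finitely many types $y_j$. Passing from Riemann sums to integrals in (18), we obtain

$$\operatorname{Re}\sum_{j,l}\omega_{y_j}W(y_j,y_l)\iint\overline{v_j(t)}\,\tilde\Gamma_{y_j}(t-s)\,v_l(s)\,\mathrm ds\,\mathrm dt\ge0$$

for all complex $v_j\in C_c(\mathbb R)$. Set $h_y=1/(\omega_y\zeta_y)$ and choose $v_j=h_{y_j}\mathcal L_{y_j}^*\chi_j$ with $\chi_j\in C_c^\infty(\mathbb R)$. The inequality becomes

$$\operatorname{Re}\sum_{j,l}W(y_j,y_l)\int\overline{\chi_j}\,h_{y_l}\mathcal L_{y_l}^*\chi_l\,\mathrm dt\ge0.$$

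Take $\chi_j(t)=c_je^{ikt}\chi(t/R)$ with $c_j\in\mathbb C$ and a fixed bump function $\chi$. Dividing by $R$ and letting $R\to\infty$ gives (11) at $\lambda=a+ik$.

If $a<\underline\zeta$, this is (P). If $a=\underline\zeta$, then the $W$-positive function $ha(\zeta-a)$ has a zero. A positive semidefinite kernel with a zero diagonal entry vanishes on that row, so $\zeta\equiv a$. In that case (P) holds with $a$ replaced by $0$ and $h=1$.

***Step 3: Congestion with a negative sign***

From now on, assume that (P) fails. Then $\delta$ is not constant. By Step 2, there is a finite set $\Sigma$ without a weight, and we choose it minimal under inclusion.

Regard $K$ as a matrix on $\Sigma$. The vectors $((KZ)_{pp})_{p\in\Sigma}$, with $Z$ symmetric and positive semidefinite, form a convex cone. Suppose that this cone misses the open negative orthant. Separation then gives a nonzero $\omega\ge0$ that satisfies (18). If $\omega(p)=0$, then (18) forces $\omega(q)K(q,p)=0$ for all $q$, which is impossible. Thus $\omega$ is a weight, a contradiction.

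Writing a suitable $Z$ as a Gram matrix, we obtain vectors $u_p$ such that

$$\sum_{q\in\Sigma}K(p,q)\langle u_p,u_q\rangle<0\quad\text{for all }p\in\Sigma.\tag{20}$$

Fix a site $p_*=(y_*,t_*)\in\Sigma$. By minimality, $\Sigma\setminus\{p_*\}$ has a weight.

***Step 4: Every matrix is an effective interaction***

A *network* is a finite family of units $i$, each with a site $p_i$ and a vector $u_i$ in a common Euclidean space. Its matrix is $G_{ij}=K(p_i,p_j)\langle u_i,u_j\rangle$. The units are divided into *ports* $P$, all at the site $p_*$, and *hidden units* $H$. We require that $\operatorname{diag}(\omega)G_{HH}$ have a positive semidefinite symmetric part for some positive vector $\omega$.

For every positive diagonal matrix $D$, the matrix $D+G_{HH}$ is then invertible. We call

$$M=G_{PP}-G_{PH}(D+G_{HH})^{-1}G_{HP}\tag{21}$$

*realizable*. We claim that every real square matrix is realizable.

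Placing two networks in orthogonal spaces realizes the direct sum of their matrices. Replacing the port vectors by linear combinations realizes $C^\top MC$ for any rectangular $C$, because all ports share one site. Consequently, sums of realizable matrices of the same size are realizable.

A single port with a nonzero vector realizes a positive number. For a negative number, take the units of Step 3, with one port at $p_*$. The requirement on $G_{HH}$ follows by applying (18) on $\Sigma\setminus\{p_*\}$ to each coordinate of the vectors. Put $D_{pp}=-\sum_qG_{pq}$, which is positive by (20). Then $(D+G_{HH})\mathbf 1=-G_{HP}$, so $M=\sum_qG_{p_*q}<0$. By direct sums and congruences, every symmetric matrix is realizable.

Next, choose types $y_1,y_2$ with $\delta_{y_1}\ne\delta_{y_2}$. Place hidden units at $(y_1,t_*-1)$ and $(y_2,t_*-1)$, with independent and nonorthogonal vectors in $\mathbb R^2$. Let the two port vectors be the dual basis, and let $D$ be the identity. The matrix $G_{HH}$ is symmetric and positive semidefinite, and $N=(D+G_{HH})^{-1}$ has $N_{12}\neq0$. By (17) and (21),

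$$M_{12}-M_{21}=W(y_*,y_1)W(y_*,y_2)N_{12}\big(e^{-\zeta_{y_1}}-e^{-\zeta_{y_2}}\big)\ne0.$$

Adding the negative of the symmetric part of $M$ realizes a nonzero skew-symmetric $2\times2$ matrix. Its congruences and their sums give all skew-symmetric matrices. This proves the claim.

***Step 5: From a network to a game***

We call a map *$\epsilon$-small* if its supremum norm and its Lipschitz constant are both at most $\epsilon$.

Take a network and translate time so that its sites $p_i=(y_i,t_i)$ have $t_i>0$. Let $R_i,\gamma_i>0$, $c_i\in\mathbb R$, and $\epsilon>0$ be given. We construct rectangles $Q_i$ and, for every sufficiently large $T\le\infty$, data with the following property. The numbers $X_i=R_i\xi_{Q_i}$ define a bijection from the equilibria to the solutions of

$$X_i=R_i\tanh\big(c_i-\gamma_i(GX)_i\big)+e_i(X).\tag{22}$$

Here $e$ is defined for all real vectors $X$ and is $\epsilon$-small, and the right-hand side of (22) always lies in $[-R_i,R_i]$.

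*The data.* For small $\sigma>0$, put $A_i=\gamma_i/(\sigma\beta_{y_i})$. Choose disjoint intervals $J_i\subset I$ of length $R_i/A_i$ that shrink to $y_i$ as $\sigma\to0$. Let $Q_i=J_i\times[t_i,t_i+\sigma]$ and $Q=\bigcup_iQ_i$.

Put $\ell_y(t)=e^{(1+\delta_y)t}$ if $T<\infty$, and $\ell_y(t)=-e^{-t}$ if $T=\infty$. For $y\in J_i$, define $\phi$ and $B$ on the four quarters of $\Omega$ as follows.

| | $\Omega_1$ | $\Omega_2$ | $\Omega_3$ | $\Omega_4$ |
|---|---|---|---|---|
| $\phi$ | $A_iu_i$ | $-A_iu_i$ | $0$ | $0$ |
| $B_t$ | $c_i$ | $-c_i$ | $\Lambda\{\ell_y(t_i)-\ell_y(t)\}$ | $\Lambda\{\ell_y(t)-\ell_y(t_i+\sigma)\}$ |

The constant $\Lambda>0$ will be chosen last. For all other types, set $\phi=0$ and $B=0$. Equation (6) defines bounded $b$ and $g$, and $b$ does not depend on time if $T<\infty$. We take $\mu_0$ uniform, so that $\alpha_0=0$.

*The equilibrium equation.* For $p=(y,t)\in J_i\times[0,T)$, set $\vartheta(p)=c_i-\beta_yA_i\langle u_i,z(p)\rangle$. By **Proposition 1**, the integrand in (12) is $S(\vartheta(p),p)$, where

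$$S(\vartheta,p)=\frac{\sinh\vartheta}{\cosh\vartheta+E(p)},\qquad E(p)=\tfrac12\big(e^{B_t|_{\Omega_3}}+e^{B_t|_{\Omega_4}}\big).\tag{23}$$

Moreover, $v(p)=A_iu_iS(\vartheta(p),p)$. Equilibria therefore correspond bijectively to the bounded Borel solutions, on $\bigcup_iJ_i\times[0,T)$, of

$$\vartheta(p)=c_i-\int\kappa(p,q)S(\vartheta(q),q)\,\mathrm dq.\tag{24}$$

If the types of $p$ and $q$ lie in $J_i$ and $J_j$, then the kernel is

$$\kappa(p,q)=\beta_yA_iA_j\langle u_i,u_j\rangle K_T(p,q)=\frac{\gamma_iR_j}{|Q_j|}\,\frac{\beta_y}{\beta_{y_i}}\langle u_i,u_j\rangle K_T(p,q).\tag{25}$$

We have $|S|\le1$, $|\partial_\vartheta S|\le1$, and $|\kappa|\le C_\sigma e^{-|t-s|}$. Thus all solutions satisfy $|\vartheta|\le\Theta$ for a constant $\Theta$ that does not depend on $\Lambda$. For $q\notin Q$, we truncate the first argument of $S$ to $[-\Theta,\Theta]$. The same bound holds for the truncated equation, so its solutions are unchanged.

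*The limits.* As $\Lambda\to\infty$, we have $E\to0$ on $Q$ and $E\to\infty$ off $Q$, uniformly away from the times $t_i$ and $t_i+\sigma$. On $Q$, the function $S(\cdot,q)-\tanh$ is $2E(q)$-small. Off $Q$, the truncated $S(\cdot,q)$ is $C_\Theta/E(q)$-small. Both functions are always $2$-small.

It follows that, for fixed $\sigma$ and $T$, the part of the integral in (24) over $q\notin Q$ becomes arbitrarily small as a map of $\vartheta$ in the supremum norm. Likewise, the map

$$\mathcal X_j(\vartheta)=\frac{R_j}{|Q_j|}\int_{Q_j}S(\vartheta(q),q)\,\mathrm dq$$

differs by an arbitrarily small map from the same average of $\tanh\vartheta$.

By (25), $|Q_j|\kappa(p,q)\to\gamma_iG_{ij}R_j$ uniformly on $Q_i\times Q_j$ as $\sigma\to0$ and $T\to\infty$. Also, $\int_Q|\kappa(p,q)|\,\mathrm dq\le C_0$ for all $p$, with $C_0\ge1$ independent of $\sigma,T,\Lambda$. Consequently, the map

$$\mathcal E(\vartheta)(p)=\gamma_i(G\mathcal X(\vartheta))_i-\int\kappa(p,q)S(\vartheta(q),q)\,\mathrm dq,\qquad p\in Q_i,$$

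is as small as desired if we choose first $\sigma$ small and $T_0$ large, then any $T\ge T_0$, and finally $\Lambda$ large.

*Elimination of $\vartheta$.* Equation (24) is equivalent to $X=\mathcal X(\vartheta)$ together with

$$\vartheta=c_i-\gamma_i(GX)_i+\mathcal E(\vartheta)\ \text{ on each }Q_i,\qquad\text{(24) off }Q.\tag{26}$$

For fixed $X$, the right-hand side of (26) is a contraction with constant at most $1/2$ in the norm

$$\max\Big\{\sup_Q|\vartheta|,\ \frac1{4C_0}\sup_{Q^c}|\vartheta|\Big\}.$$

Its fixed point $\vartheta[X]$ is Lipschitz in $X$, uniformly in the parameters. On $Q_i$, it differs from $c_i-\gamma_i(GX)_i$ by the small map $\mathcal E(\vartheta[X])$. Since $\tanh$ and its derivative are Lipschitz, the remaining equation $X=\mathcal X(\vartheta[X])$ has the form (22). Its right-hand side lies in $[-R_i,R_i]$ because $|S|\le1$.

***Step 6: Encoding the map $f$***

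By Cybenko's theorem [19], the constants and the functions $\tanh(\langle w,\xi\rangle+c)$, with $w\in\mathbb R^n$ and $c\in\mathbb R$, span a dense subspace of $C([-1,1]^n)$. We apply it to the components of $\operatorname{artanh}(sf)$ with $s<1$ close to $1$. This gives matrices $M_1,M_2$ and vectors $c^1,c^2$ such that

$$f_0(\xi)=\tanh\big(c^1+M_1\tanh(c^2+M_2\xi)\big)\quad\text{satisfies}\quad\|f_0-f\|_\infty\le\varepsilon/2,$$

where $\tanh$ acts componentwise.

By Step 4, some network and some $D$ realize

$$M=-\begin{pmatrix}0&M_1\\M_2&0\end{pmatrix}.$$

For the ports, take $R_i=\gamma_i=1$ and $c_P=(c^1,c^2)$. For the hidden units, take $R_i=R$, $\gamma_i=1/(RD_{ii})$, and $c_i=0$, where $R$ is large.

We first solve the hidden equations with the error $e_H$ replaced by a vector $r$:

$$X_i=R\tanh\Big(-\frac{(GX)_i}{RD_{ii}}\Big)+r_i,\qquad i\in H.\tag{27}$$

For each $(X_P,r)$, a solution exists by Brouwer's theorem. Put $X'=X_H-r$ and $w=G_{HP}X_P+G_{HH}r$, and let $\Delta$ denote differences between two solutions. Since $0<\tanh'\le1$,

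$$D_{ii}(\Delta X_i')^2\le-\Delta X'_i\,(G_{HH}\Delta X'+\Delta w)_i.$$

Multiplying by the numbers $\omega_i$ of Step 4 and summing gives

$$\sum_i\omega_iD_{ii}(\Delta X'_i)^2\le-\sum_i\omega_i\,\Delta X'_i\,\Delta w_i.$$

Hence (27) has a unique solution $\Psi_R(X_P,r)$, which is Lipschitz uniformly in $R$ and vanishes at $(0,0)$. It is smooth by the implicit function theorem, because $D'+G_{HH}$ is invertible for every positive diagonal $D'$. By implicit differentiation, $\Psi_R(X_P,0)$ converges to $-(D+G_{HH})^{-1}G_{HP}X_P$ in $C^1$ on bounded sets as $R\to\infty$.

Choose $R$ large, and then apply Step 5 with $\epsilon$ small. For each $X_P$, the equation $r=e_H(X_P,\Psi_R(X_P,r))$ is a contraction, and its solution is an $O(\epsilon)$-small function of $X_P$. The hidden equations in (22) thus determine $X_H$ uniquely. On the cube of port variables, this $X_H$ differs from $-(D+G_{HH})^{-1}G_{HP}X_P$ by an arbitrarily small map.

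Write $X_P=(\xi,\xi')$. By (21), the port equations become

$$\xi=\tanh(c^1+M_1\xi')+e^1(\xi,\xi'),\qquad\xi'=\tanh(c^2+M_2\xi)+e^2(\xi,\xi').\tag{28}$$

The right-hand sides take values in the respective cubes, and $e^1,e^2$ are arbitrarily small. The second equation is a contraction in $\xi'$, so it has a unique solution $\xi'(\xi)$, which is continuous.

Let $\tilde f(\xi)$ be the right-hand side of the first equation at $\xi'=\xi'(\xi)$. Then $\tilde f$ is a continuous self-map of $[-1,1]^n$, and $\|\tilde f-f_0\|_\infty\le\varepsilon/2$ when $e^1,e^2$ are small enough. Every elimination above was unique, so $\xi$ maps the equilibria bijectively onto the fixed points of $\tilde f$. This proves (b). The final assertion follows from (a), (b), and **Remark 2**. □

***Proof of Proposition 3***

(a) Let $\operatorname{Re}\lambda=a$ and $\lambda\ne0$. Both $\lambda$ and $\zeta-\lambda$ are $W$-positive. Therefore, so is

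$$\Big(\frac1\lambda+\frac1{\zeta-\lambda}\Big)^{-1}=\frac{\lambda(\zeta-\lambda)}{\zeta}.$$

This gives (11) with $h=1/\zeta$, the case $\lambda=0$ being trivial. The kernel (13) corresponds to $a=0$. If $\delta$ is constant, every $a\in[0,\zeta)$ is admissible.

(b) We first show that every real $W$-positive function $F$ is constant. Such a function is nonnegative. For $\varphi=(1-F)/(1+F)$, the kernel

$$(1-\varphi(y)\varphi(w))W(y,w)=\frac{2(F(y)+F(w))W(y,w)}{(1+F(y))(1+F(w))}$$

is positive semidefinite. By the multiplier criterion [18], this means that multiplication by $\varphi$ is a contraction on the reproducing kernel Hilbert space $\mathcal H$ of $W$.

Every $u\in\mathcal H$ can be written as $\sum_jc_jE_j$ with $\|c\|_{\ell^2}=\|u\|_{\mathcal H}$. It therefore has an entire extension with $|u(s)|\le C(s)\|u\|_{\mathcal H}$ for $s\in\mathbb C$. Let $u_0=W(\cdot,y_0)$ and $u_j=\varphi^ju_0$. The identity $u_ju_0^{j-1}=u_1^j$ extends from $I$ to $\mathbb C$. Wherever $u_0(s)\ne0$, we obtain

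$$|u_1(s)/u_0(s)|^j\le C(s)\|u_0\|_{\mathcal H}/|u_0(s)|\quad\text{for all }j.$$

Thus $|u_1/u_0|\le1$. Its singularities are removable, and Liouville's theorem shows that $\varphi$, and hence $F$, is constant.

Now assume (P). Dividing the function in (11) by $k^2$, where $\lambda=a+ik$, and letting $k\to\infty$ shows that $h$ is $W$-positive. Hence $h$ is constant. If $a>0$, then the choice $\lambda=a$ shows that $\zeta-a$ is $W$-positive and hence constant. If $a=0$, we divide by $k$ and let $k\downarrow0$. The kernel $i(\zeta_y-\zeta_w)W(y,w)$ is then positive semidefinite with zero diagonal, so it vanishes. In both cases $\delta$ is constant. The converse follows from (a).

(c) Integration by parts shows that $W$ is the reproducing kernel of $H^1(0,1)$ with the inner product

$$(u,v)=\frac1{2\theta}\int_0^1(uv+\theta^2u'v')\,\mathrm dy+\frac12\{u(0)v(0)+u(1)v(1)\}.$$

Let $F\in C^1(I)$ be positive, and let $u=\sum_jc_jW(\cdot,y_j)$ with real $c_j$. Then $\sum_{j,l}c_jc_lF(y_j)W(y_j,y_l)=(Fu,u)$. The boundary terms of $(Fu,u)$ are nonnegative, and its integrand is

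$$F\{u^2+\theta^2(u')^2\}+\theta^2F'uu'.$$

This is nonnegative if $\theta|F'|\le2F$, in which case $F$ is $W$-positive. Apply (a) with $F=\zeta-a$, taking $a=0$ for the first assertion and $a$ slightly larger than $1$ for the second. □

***Proof of Proposition 4***

We use (16) with $\omega=1$ and $a=\underline\zeta/2>1$. Then $\bar\lambda=\underline\zeta-\lambda$ and $|\lambda|\le|\zeta_y-\lambda|$, so

$$\frac{\zeta_y\bar\lambda}{\zeta_y-\lambda}=\underline\zeta\,(1+r_y),\qquad r_y=-\frac{\lambda(\zeta_y-\underline\zeta)}{\underline\zeta\,(\zeta_y-\lambda)},\qquad|r_y|\le\frac{\bar\delta-\underline\delta}{\underline\zeta}.$$

Completing the square in the nonnegative form defined by $W$ gives, in $L^2(I;\mathbb C^d)$,

$$\operatorname{Re}\langle(1+\overline r)\hat\alpha,W\hat\alpha\rangle\ge-\tfrac14\langle\overline r\hat\alpha,W(\overline r\hat\alpha)\rangle\ge-\frac{\|W\|(\bar\delta-\underline\delta)^2}{4\underline\zeta^2}\|\hat\alpha\|^2.$$

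Here the bars on $\lambda$ and $r$ denote complex conjugation. Young's convolution inequality gives $\|\tilde\alpha\|\le\|\tilde v\|/a$ in $L^2(I\times(0,T))$. Hence (16) is at least $-\|W\|(\bar\delta-\underline\delta)^2\underline\zeta^{-3}\|\tilde v\|^2$. Combining this with (10), we obtain

$$\|\tilde v\|^2\le\bar\beta\|\phi\|_\infty^2\|W\|(\bar\delta-\underline\delta)^2\underline\zeta^{-3}\|\tilde v\|^2.$$

Under (14), it follows that $v=0$ almost everywhere, and we conclude as in Step 1. □

***Proof of Proposition 5***

We have $\mathbb EY_t=e^{-t}\alpha_0+\int_0^te^{-(t-s)}\mathbb E\nu_s\,\mathrm ds$. Let $z$ be as in (7). By Fubini's theorem, (15) equals

$$\mathbb E\int_0^Te^{-\delta_yt}\{L_{y,t}(\nu_t)+\zeta_y^{-1}\langle\nu_t,z_t(y)\rangle\}\,\mathrm dt$$

plus a term that does not depend on the control. The optimal control is therefore deterministic and unique up to null sets. It is $v_t(y)=\nabla L^*_{y,t}(-z_t(y)/\zeta_y)$, where $L^*$ is the convex conjugate.

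Equilibria are thus the solutions of (7) with this formula in place of (8). The new response is bounded, and strong convexity gives (10) with a different constant. The existence proof and Step 1 therefore apply unchanged.

If (P) fails, take the data of Steps 5-6, with $Y_0=0$ and $L_{y,t}=\psi_{y,t}^*/(\eta_y\delta_y)$. These costs are uniformly strongly convex by the bound on the Hessian of $\psi$. They are uniformly bounded on their domains, which are bounded segments or points, because $e^\psi$ is a sum of four exponentials and $B$ is bounded. The equilibrium equations are then exactly (7)-(8).

Realizing $M$ as the sum $M+\mathrm{Id}+(-\mathrm{Id})$ in Step 4 makes all port vectors nonzero. For each port, $\xi_{Q_i}$ is then the average of $\langle u_i,v\rangle/(A_i|u_i|^2)$ over $Q_i$. □

## References

[1] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, *Games Econ. Behav.* 91 (2015).

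[2] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[3] A. Matsui, K. Matsuyama, An approach to equilibrium selection, *J. Econ. Theory* 65 (1995).

[4] J. Hofbauer, G. Sorger, Perfect foresight and equilibrium selection in symmetric potential games, *J. Econ. Theory* 85 (1999).

[5] P. E. Caines, M. Huang, Graphon mean field games and their equations, *SIAM J. Control Optim.* 59 (2021).

[6] H. Yoshioka, Graphon mean-field logit dynamic: derivation, computation, and applications, arXiv preprint (August 2025).

[7] H. Yoshioka, Forward-looking evolutionary game dynamics subject to exploration cost, arXiv:2604.20029.

[8] J. Yan, U. Aydın, T. Başar, Horizon-independent contraction for continuous-time discounted regularized mean-field games, arXiv:2608.27723.

[9] P. J. Graber, A. R. Mészáros, On monotonicity conditions for mean field games, arXiv:2210.02281.

[10] M. Cirant, Multi-population mean field games systems with Neumann boundary conditions, *J. Math. Pures Appl.* 103 (2015).

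[11] M. Bardi, M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, arXiv:1707.00628.

[12] E. Bayraktar, X. Zhang, On non-uniqueness in mean field games, arXiv:1908.06207.

[13] H. Sonnenschein, Market excess demand functions, *Econometrica* 40 (1972); R. Mantel, On the characterization of aggregate excess demand, *J. Econ. Theory* 7 (1974); G. Debreu, Excess demand functions, *J. Math. Econ.* 1 (1974).

[14] G. P. Barker, A. Berman, R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, *Linear Multilinear Algebra* 5 (1978).

[15] J. F. B. M. Kraaijevanger, A characterization of Lyapunov diagonal stability using Hadamard products, *Linear Algebra Appl.* 151 (1991).

[16] J. S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Automat. Control* 39 (1994).

[17] K. Zhu, *Analysis on Fock Spaces*, Springer (2012).

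[18] J. Agler, J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*, American Mathematical Society (2002).

[19] G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems* 2 (1989).
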